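# Quantum channel tomography for repeated use: optimal bounds and a second phase transition

Claude

*Autonomous unpublished manuscript*

## Abstract

How many queries does it take to learn a quantum channel so well that the estimate can stand in for it $m$ times? How many different channels can $n$ queries tell apart? We answer both questions for channels with input dimension $d_1$, output dimension $d_2$ and Kraus rank at most $r$. Write $Q=rd_1d_2$, and let $\tau=rd_2/d_1$ be the dilation rate.

- An estimate that no adaptive $m$-query experiment distinguishes from the channel with advantage above $\varepsilon$ costs $\Theta(Qm/\varepsilon)$ queries if $\tau=1$, and $\Theta(Qm/\varepsilon^2)$ queries if $\tau>1$. In the second case, optimal diamond norm tomography gives only $O(Qm^2/\varepsilon^2)$.
- For $r\ne d_1$ and $n\ge 2Q$, the largest number of channels that $n$ queries can discriminate is $(n/Q)^{\kappa}e^{\pm O(Q)}$, where $\kappa=Q-\frac12\left(r^2+\min\{r,d_1\}^2\right)$. At $r=d_1$ a power of $\ln n$ appears as well, and we determine that power.

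Thus the Heisenberg-to-classical transition at $\tau=1$ does not affect the dependence on $m$. Measured by the information that queries reveal, Heisenberg scaling persists until a second transition at $\tau=d_2$.

## 1 Introduction

Let $\mathbf{QChan}^r_{d_1,d_2}$ be the set of channels with input dimension $d_1$, output dimension $d_2$ and Kraus rank at most $r$. We assume throughout that $d_2\ge2$ and $d_1/d_2\le r\le d_1d_2$, and we put
$$Q=rd_1d_2,\qquad \tau=rd_2/d_1 .$$
Chen, Girardi, Oufkir, Yu and Zhang [CGO+26] discovered that the dilation rate $\tau$ governs the cost of tomography. For diamond norm error $\varepsilon$, this cost is now known in every regime.

- For $\tau=1$ it is $\Theta(Q/\varepsilon)$ [HKOT23, CGO+26, HLY26].
- For $\tau\ge1+\Omega(1)$ it is $\Theta(Q/\varepsilon^2)$ [MB25, CGO+26].
- It is still $\Theta(Q/\varepsilon^2)$ for $\tau>1$ arbitrarily close to $1$ [CO26].

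These bounds concern a single use of the estimate. If the estimate replaces the channel $m$ times in a circuit, the errors can add up, so one would ask for diamond norm error $\varepsilon/m$. The cost then jumps from order $m$ to order $m^2$ as soon as $\tau>1$.

The hard instances of [CGO+26] give a reason to doubt that this jump is real. Their type I instances rotate a dilation inside its image, and are hard at the Heisenberg scale. Their type II instances move the image, and are hard at the classical scale. When $\tau>1$ both motions are available, and the diamond norm records only the one that is harder to learn. Moreover, discarding the ancilla can make a motion of one type look like a motion of the other.

**Question 1.1.** *How much of Heisenberg scaling survives beyond $\tau=1$? Specifically, for how many uses can an estimate obtained from $n$ queries replace the channel, and how many channels can $n$ queries tell apart?*

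### 1.1 Our results

#### 1.1.1 Tomography for repeated use

Let $\mathrm{dist}_m(\mathcal E,\mathcal F)$ be the largest total variation distance between the output distributions of an $m$-query algorithm run on $\mathcal E$ and on $\mathcal F$. The algorithm may be adaptive and coherent. This is the strategy distance [CDP08, Gut12] between $m$ uses of the two channels, and $\mathrm{dist}_1=\frac12\|\mathcal E-\mathcal F\|_\diamond$.

**Theorem 1.2 (Repeated use).** *There is a universal $\varepsilon_0>0$ such that the following holds for all $m\ge1$ and $0<\varepsilon\le\varepsilon_0$. The number of queries to $\mathcal E\in\mathbf{QChan}^r_{d_1,d_2}$ needed to output a classical description of a channel $\widehat{\mathcal E}$ with $\mathrm{dist}_m(\mathcal E,\widehat{\mathcal E})\le\varepsilon$, with probability at least $2/3$, is*
$$\Theta\!\left(\frac{Qm}{\varepsilon}\right)\ \text{ if }\tau=1,\qquad \Theta\!\left(\frac{Qm}{\varepsilon^2}\right)\ \text{ if }\tau>1 .$$
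*The upper bounds use parallel queries. The lower bounds hold for sequential algorithms.*

The main new part is the upper bound for $\tau>1$. At constant $\varepsilon$, each use of the estimate costs $\Theta(Q)$ queries in every regime. The same algorithm serves all regimes, and for $m=1$ it recovers all the upper bounds listed above.

#### 1.1.2 Counting distinguishable channels: a second phase transition

Let $M(n)$ be the largest size of a set $\mathcal N\subseteq\mathbf{QChan}^r_{d_1,d_2}$ such that some $n$-query algorithm identifies a uniformly random member of $\mathcal N$ with probability at least $2/3$. So $\log_2M(n)$ is the number of bits that $n$ queries can read from a channel. Define
$$\kappa=Q-\frac{r^2+\min\{r,d_1\}^2}{2}.$$

**Theorem 1.3 (Distinguishable channels).** *There is a universal $C$ such that, for all $n\ge2Q$ and $r\neq d_1$,*
$$e^{-CQ}\left(\frac nQ\right)^{\kappa}\le M(n)\le e^{CQ}\left(\frac nQ\right)^{\kappa}.$$
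*For $r=d_1$ the same holds with an extra factor $\ln^{2d_1}(en/Q)$ in the upper bound.*

To interpret $\kappa$, let $p=2Q-d_1^2-r^2$ be the real dimension of $\mathbf{QChan}^r_{d_1,d_2}$, and let $h=\max\{d_1^2-r^2,0\}$. Then
$$\kappa=h+\tfrac12(p-h).$$
This is the count for $h$ parameters resolved to precision $1/n$ and $p-h$ parameters resolved to precision $1/\sqrt n$. We have $h=p$ exactly when $\tau=1$. However, $h$ stays positive as long as $r<d_1$, that is, as long as $\tau<d_2$.

At the critical point $\tau=d_2$, a logarithmic factor is really present.

**Theorem 1.4 (The critical point).** *Fix $d_1,d_2$ and let $r=d_1$. As $n\to\infty$, we have $M(n)=\Theta(n^\kappa\ln^\gamma n)$, where*
$$\gamma=\begin{cases}\lfloor d_1/2\rfloor,& d_2=2,\\ \min\{1,\lfloor d_1/2\rfloor\},& d_2\ge3.\end{cases}$$

| | $\tau=1$ | $1<\tau<d_2$ | $\tau=d_2$ | $\tau>d_2$ |
|---|---|---|---|---|
| Queries for $m$ uses | $Qm/\varepsilon$ | $Qm/\varepsilon^2$ | $Qm/\varepsilon^2$ | $Qm/\varepsilon^2$ |
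| $M(n)$ in fixed dimensions | $n^{p}$ | $n^{(p+h)/2}$ | $n^{p/2}\ln^\gamma n$ | $n^{p/2}$ |

*Table 1. Every entry is a matching upper and lower bound.*

For example, for qubit channels of Kraus rank at most $1,2,3,4$, the order of $M(n)$ is $n^3$, $n^4\ln n$, $n^{11/2}$ and $n^6$, respectively.

The proof also gives the optimal de Finetti reduction for tensor powers of channels. Write $C_{\mathcal E}$ for the unnormalized Choi operator of $\mathcal E$.

**Corollary 1.5.** *Let $\Lambda(n)$ be the infimum of all $\lambda$ for which some probability measure $\mu$ on channels satisfies*
$$C_{\mathcal E}^{\otimes n}\le\lambda\int C_{\mathcal F}^{\otimes n}\,d\mu(\mathcal F)\qquad\text{for all }\mathcal E\in\mathbf{QChan}^r_{d_1,d_2}.$$
*Theorems 1.3 and 1.4 hold with $\Lambda(n)$ in place of $M(n)$.*

### 1.2 Overview of techniques

We compare two dilations $V,W$ by their *defect* $\|I-V^\dagger W\|$. A type I perturbation of size $\varepsilon$ has defect of order $\varepsilon$, and a type II perturbation has defect of order $\varepsilon^2$. We show that $n$ queries resolve a channel down to defect of order $Q/n$, and essentially no further.

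**Upper bounds.** We run a covariant measurement on a random number of parallel queries. If that number has a negative binomial distribution, the outcome follows Hua's Poisson kernel exactly, up to a global phase. The overlap $V^\dagger W$ is then a Möbius image of a block of a Haar random isometry. Padding the output space makes this block small, and the defect bound follows.

**Lower bounds.** The same kernel satisfies a Harnack inequality. As a result, a ball of defect $Q/n$ contains at most $e^{O(Q)}$ channels that $n$ queries can discriminate. The lower bounds of Theorem 1.2 come from a separate amplification argument that reduces them to the known diamond norm bounds.

**Packing nets.** It remains to compute the packing number of channels with respect to the defect. Channels are orbits of isometries under unitaries on the ancilla. An orbit counting argument reduces the problem to the probability that a random ancilla unitary almost fixes a random isometry. Counting parameters at a generic channel does not suffice, because degenerate channels could dominate. We bound the probability by an integral over two sets of eigenvalues, and control all degenerations with one quadratic inequality. Its equality cases locate the critical point.

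### 1.3 Related work

**Channel and isometry tomography.** We use the reduction from channels to their dilations of [CGO+26]; see also [GMZ+25, YNU+25]. The closest predecessor of our upper bound is [CO26, Lemma 3.1], which refines the covariant estimator of [YMM25]. For $0<\alpha=rd_2-d_1<d_1$, it shows that the error inside the image has Heisenberg scaling and the error outside has classical scaling. The expected squared Frobenius norms are $O(d_1^5/n^2)$ and $O(\alpha d_1^2/n)$. This implies defect $O((d_1^{5/2}+\alpha d_1^2)/n)$, whereas we obtain $O(d_1^2/n)$ in that range.

Optimal parallel algorithms in diamond norm appear in [HLY26, SH26]. Schmidhuber and Harrow [SH26] use determinant windows, with different choices for unitaries and for other isometries, and they also give efficient circuits. Our amplitude is a determinant as well. For a fixed number of queries, our probe and measurement are the isometry analogue of the maximum likelihood scheme of [CDPS04].

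**Discrimination and metrology.** Lower bounds for discriminating two channels in terms of $I-V^\dagger W$ are known [YF17, HMNW25]. For a known one-parameter family, Heisenberg scaling is characterized by the Hamiltonian-not-in-Kraus-span condition [ZJ21]. The Kraus span has dimension at most $r^2$, which explains the number $h$. Hayashi [Hay24] proposed measuring Heisenberg scaling by mutual information, and obtained $\log n$ per parameter in place of the $\frac12\log n$ known for states.

**Counting and de Finetti bounds.** The polynomial method gives $M(n)=O\big(\binom{n+Q-1}{n}\big)$ [HKOT23, GMZ+25]. By Theorem 1.3, its exponent $Q-1$ is tight only for $r=1$. The de Finetti reduction of [FR15] covers all permutation invariant channels, with a larger prefactor than Corollary 1.5.

### 1.4 Discussion

The answer to Question 1.1 is that there are two transitions. The first classical parameters appear when $\tau$ exceeds $1$, and the last Heisenberg parameters disappear at $\tau=d_2$.

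We count only queries, and leave the gate complexity of the algorithm open. The constants in Theorem 1.4 depend on the dimensions. It would also be interesting to find the leading constant of $M(n)$.

### 1.5 Organization

Section 2 collects preliminaries. Section 3 gives the algorithm, and Section 4 proves the hardness of discrimination. Section 5 computes the packing numbers. Section 6 deduces the main results, and Section 7 proves two deferred lemmas.

## 2 Preliminaries

**Notation.** We write $d=d_1$ and $D=rd_2$, so that $Q=dD$. Our assumptions give $d^2\le Q$ and $r^2\le Q$. The operator norm is $\|\cdot\|$, and $x_+=\max\{x,0\}$. Outside Section 5.4 and Theorem 1.4, the letter $C$ and all implied constants are universal.

Let $\mathbf{ISO}_{d,D}$ be the set of $D\times d$ matrices $V$ with $V^\dagger V=I$, and let $dW$ be its Haar probability measure. Let $|V\rangle\!\rangle$ be the vectorization of $V$. Tracing out the ancilla $\mathbb C^r$ turns $V$ into a channel $\mathcal E_V$. Operators on the ancilla are extended by the identity. With this convention, the dilations of $\mathcal E_V$ are exactly the matrices $UV$ with $U\in\mathbb U_r$.

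### 2.1 Testers and known results

An $n$-query algorithm is described by positive semidefinite operators $\{T_i\}$, called a tester. It outputs $i$ with probability $\mathrm{tr}(T_i^{\mathrm T}C_{\mathcal E}^{\otimes n})$. We use the following four results.

**Fact 2.1** ([CGO+26, Theorem 1.5]; see also [GMZ+25, YNU+25]). *Suppose a parallel $n$-query tester, given any dilation in $\mathbf{ISO}_{d,D}$ of $\mathcal E\in\mathbf{QChan}^r_{d_1,d_2}$, outputs an element of a set $A_{\mathcal E}$ with probability at least $1-\delta$. Then a parallel tester does the same with $n$ queries to $\mathcal E$.*

**Fact 2.2** ([CO26, Corollary 1.3], building on [CGO+26]). *For $\varepsilon$ below a universal constant, tomography of $\mathbf{QChan}^r_{d_1,d_2}$ to diamond norm error $\varepsilon$ with probability $2/3$ needs $\Omega(Q/\varepsilon)$ queries if $\tau=1$, and $\Omega(Q/\varepsilon^2)$ queries if $\tau>1$.*

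**Fact 2.3** ([Sza98]). *Let $0<s\le1$. In operator norm, $\mathbb U_k$ has an $s$-net of size at most $(C/s)^{k^2}$. The rank-$d$ projectors on $\mathbb C^D$ have an $s$-net of size at most $(C/s)^{2d(D-d)}$.*

**Fact 2.4** (see [FK07]). *If $D\ge2d$, the top $d\times d$ block of a Haar random element of $\mathbf{ISO}_{d,D}$ has density proportional to $\det(I-X^\dagger X)^{D-2d}$ on $\{\|X\|<1\}$.*

### 2.2 The defect

For isometries and for channels, define
$$\xi(V,W)=\|I-V^\dagger W\|,\qquad \xi(\mathcal E_V,\mathcal E_W)=\min_{U\in\mathbb U_r}\xi(V,UW).$$
For $d=1$, the function $\sqrt\xi$ is the nonisotropic metric on the complex sphere [Rud80].

**Lemma 2.5.**

1. *We have $\|V-W\|^2\le2\xi(V,W)$. Moreover, $\sqrt\xi$ is a metric, both on isometries and on channels.*
2. *We have $\mathrm{dist}_m(\mathcal E,\mathcal F)\le\sqrt{2m\,\xi(\mathcal E,\mathcal F)}$. If $\tau=1$, then also $\mathrm{dist}_m(\mathcal E,\mathcal F)\le m\,\xi(\mathcal E,\mathcal F)$.*

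*Proof.* **Item 1.** The first claim follows from $(V-W)^\dagger(V-W)=(I-V^\dagger W)+(I-W^\dagger V)$. Together with the identity
$$I-V_1^\dagger V_3=(I-V_1^\dagger V_2)+(I-V_2^\dagger V_3)-(V_1-V_2)^\dagger(V_3-V_2),\tag{1}$$
it gives the triangle inequality for $\sqrt\xi$. This passes to channels because the compact group $\mathbb U_r$ preserves $\xi$.

**Item 2.** This is the usual hybrid argument. Purify the algorithm, and run it on dilations $V,W$ that attain $\xi=\xi(\mathcal E,\mathcal F)$. A query changes the inner product of the two states from $\langle\psi|\phi\rangle$ to $\langle\psi|V^\dagger W\otimes I|\phi\rangle$, so by at most $\xi$. The final inner product $z$ thus satisfies $1-|z|^2\le2m\xi$, which is the first bound. If $\tau=1$, then $V,W$ are unitary and $\|V-W\|=\xi$. The final vectors are then within distance $m\xi$. ∎

### 2.3 Schur–Weyl duality and the Poisson kernel

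In this subsection $D\ge d$ is arbitrary. Below, $\lambda$ ranges over Young diagrams with at most $d$ rows. Let $\mathcal Q^d_\lambda$ and $\mathcal Q^D_\lambda$ be the corresponding irreducible representations of $\mathbb U_d$ and $\mathbb U_D$, of dimensions $d_\lambda$ and $D_\lambda$. For a $D\times d$ matrix $Z$, Schur–Weyl duality gives
$$Z^{\otimes k}\cong\bigoplus_{\lambda\vdash k}Z_\lambda\otimes I_{\mathcal P_\lambda},\qquad Z_\lambda:\mathcal Q_\lambda^d\to\mathcal Q_\lambda^D .$$
Schur's lemma for $\mathbb U_D$ gives
$$\int|W_\lambda\rangle\!\rangle\langle\!\langle W_\mu|\,dW=\delta_{\lambda\mu}\,I/D_\lambda.\tag{2}$$
Put $S_k(Z,W)=\sum_{\lambda\vdash k}D_\lambda\,\mathrm{tr}(W_\lambda^\dagger Z_\lambda)$. For $\|Z\|<1$ and $\|W\|\le1$, the Cauchy identity for Schur polynomials reads
$$\sum_{k\ge0}S_k(Z,W)=\det(I-W^\dagger Z)^{-D},\tag{3}$$
and the series converges uniformly in $W$. In particular, the numbers $N_k=\sum_{\lambda\vdash k}d_\lambda D_\lambda$ satisfy $\sum_kN_kx^k=(1-x)^{-dD}$.

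For $0<a<1$ and $V,W\in\mathbf{ISO}_{d,D}$, the *Poisson kernel* is
$$P_a(V,W)=\frac{(1-a^2)^{dD}}{|\det(I-aW^\dagger V)|^{2D}}.$$

**Lemma 2.6** (Hua [Hua63]). *Every polynomial $f$ in the matrix entries satisfies $\int P_a(V,W)f(W)\,dW=f(aV)$. In particular, $P_a(V,\cdot)$ is a probability density.*

*Proof.* The entries of the matrices $W_\lambda$ span the polynomials. So (2) and (3) give $\int\det(I-W^\dagger Z)^{-D}g(W)\,dW=g(Z)$ for polynomials $g$, and hence for their uniform limits on the closed unit ball. Take $Z=aV$ and $g(W)=f(W)\det(I-aV^\dagger W)^{-D}$. ∎

## 3 Tomography with small defect

**Theorem 3.1.** *Let $0<t\le1$ and $0<\delta<1$. There is a parallel tester that makes $O\big((Q+d_1\ln(1/\delta))/t\big)$ queries to $\mathcal E\in\mathbf{QChan}^r_{d_1,d_2}$ and outputs $\widehat{\mathcal E}\in\mathbf{QChan}^r_{d_1,d_2}$ such that $\xi(\mathcal E,\widehat{\mathcal E})\le t$ with probability at least $1-\delta$.*

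The proof uses two lemmas, in which $D\ge d$ is again arbitrary.

**Lemma 3.2 (Sampling the Poisson kernel).** *Let $0<a<1$, and draw $N$ with $\mathbb P[N=k]=(1-a^2)^{dD}N_ka^{2k}$. With $N$ parallel queries to the isometry channel of $V\in\mathbf{ISO}_{d,D}$, one can output $W$ with density*
$$\frac1{2\pi}\int_0^{2\pi}P_a(e^{\mathrm i\theta}V,W)\,d\theta .$$
*Moreover, $\mathbb P[N>n]\le2^{dD}a^n$.*

*Proof.* Given $N=k$, prepare the unit vector $N_k^{-1/2}\bigoplus_{\lambda\vdash k}\sqrt{D_\lambda}\,|I_{\mathcal Q^d_\lambda}\rangle\!\rangle$. Here the second copy of $\mathcal Q^d_\lambda$ lies in a reference system, and each $\mathcal P_\lambda$ holds a fixed unit vector. The $k$ queries produce
$$|\psi_V\rangle=N_k^{-1/2}\bigoplus_{\lambda\vdash k}\sqrt{D_\lambda}\,|V_\lambda\rangle\!\rangle .$$
By (2), the operators $N_k|\psi_W\rangle\langle\psi_W|\,dW$ form a POVM on $\bigoplus_\lambda\mathcal Q^D_\lambda\otimes\mathcal Q^d_\lambda$. Its outcome has density $|S_k(V,W)|^2/N_k$. Averaging over $k$ gives the density
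$$(1-a^2)^{dD}\sum_k a^{2k}|S_k(V,W)|^2 .$$
By (3), the numbers $a^kS_k(V,W)$ are the Fourier coefficients of $\theta\mapsto\det(I-ae^{\mathrm i\theta}W^\dagger V)^{-D}$. Parseval's identity proves the first claim. The second is Markov's inequality applied to $\mathbb E[a^{-N}]=(1+a)^{dD}$. ∎

**Lemma 3.3.** *Let $D\ge2d$, and let $W$ have density $P_a(V,\cdot)$. Then $X=V^\dagger W$ has the law of $(X_0+aI)(I+aX_0)^{-1}$, where $X_0$ is the Haar block of Fact 2.4.*

*Proof.* By Fact 2.4, $X$ has density proportional to $|\det(I-aX)|^{-2D}\det(I-X^\dagger X)^{D-2d}$. Substitute $X=(X_0+aI)B^{-1}$ with $B=I+aX_0$. This is a bijection of the open unit ball, whose inverse is obtained by changing the sign of $a$. Direct computation gives
$$I-aX=(1-a^2)B^{-1},\qquad I-X^\dagger X=(1-a^2)(B^\dagger)^{-1}(I-X_0^\dagger X_0)B^{-1}.$$
Differentiating the first identity gives $dX=(1-a^2)B^{-1}(dX_0)B^{-1}$, so the real Jacobian is proportional to $|\det B|^{-4d}$. The total power of $|\det B|$ is $2D-2(D-2d)-4d=0$. Hence $X_0$ has the density of Fact 2.4. ∎

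*Proof of Theorem 3.1.* By Fact 2.1 we may query a dilation $V\in\mathbf{ISO}_{d,D}$ of $\mathcal E$, where $D=rd_2$. Set
$$D'=\max\{D,\lceil145d+16\ln(2/\delta)\rceil\},\qquad a=1-t/6,\qquad n=\lceil12dD'/t\rceil .$$
The algorithm is as follows.

1. Embed each output in $\mathbb C^{D'}$, and apply Lemma 3.2 to obtain $W\in\mathbf{ISO}_{d,D'}$. If $N>n$, output an arbitrary channel instead.
2. Let $Y$ consist of the first $D$ rows of $W$. Take a polar decomposition $Y=\widehat V|Y|$ with $\widehat V\in\mathbf{ISO}_{d,D}$, and output $\mathcal E_{\widehat V}$.

We have $\mathbb P[N>n]\le2^{dD'}e^{-2dD'}\le\delta/2$. It therefore suffices to bound the failure probability without the cutoff by $\delta/2$.

By Lemma 3.2, we may regard $W$ as drawn from $P_a(V',\cdot)$, where $V'=e^{\mathrm i\theta}V$ is a random dilation of $\mathcal E$. By Lemma 3.3, the matrix $X=V'^\dagger W=V'^\dagger Y$ satisfies
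$$I-X=(1-a)(I-X_0)(I+aX_0)^{-1}.$$
For fixed unit vectors $u,w$, we have $\mathbb P[|\langle u|X_0|w\rangle|>1/4]=(15/16)^{D'-1}$. A union bound over two $\frac14$-nets of the unit sphere, each of size at most $9^{2d}$, gives
$$\mathbb P[\|X_0\|>1/2]\le9^{4d}e^{-(D'-1)/16}\le\delta/2 .$$
If $\|X_0\|\le1/2$, then $\|I-X\|\le3(1-a)=t/2$. The singular values of $Y$ then lie in $[1-t/2,1]$, so $\|\widehat V-Y\|\le t/2$. Hence $\xi(V',\widehat V)\le t$. ∎

## 4 Hardness of channel discrimination

As in [CGO+26], we dominate tensor powers of Choi operators by a multiple of one fixed comb. The next theorem does this for any ball of small defect.

**Theorem 4.1.** *Let $0<t\le1/2$, $a=1-t$ and $V_0\in\mathbf{ISO}_{d,D}$. Every $\mathcal E\in\mathbf{QChan}^r_{d_1,d_2}$ with $\xi(\mathcal E,\mathcal E_{V_0})\le t$ satisfies*
$$C_{\mathcal E}^{\otimes n}\le16^Qe^{4nt}\int P_a(V_0,W)\,C_{\mathcal E_W}^{\otimes n}\,dW .$$

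*Proof.* Choose a dilation $V$ of $\mathcal E$ with $\xi(V,V_0)\le t$. We first prove the Harnack inequality
$$P_a(V,W)\le16^QP_a(V_0,W)\qquad\text{for all }W.\tag{4}$$
Let $A=I-aW^\dagger V$ and $A_0=I-aW^\dagger V_0$. Then $\|A^{-1}\|\le1/t$, and
$$A_0-A=(I-V^\dagger V_0)+(aW-V)^\dagger(V-V_0).$$
We have $(aW-V)^\dagger(aW-V)=A+A^\dagger-(1-a^2)I\le A+A^\dagger$. Therefore
$$\|A^{-1}(aW-V)^\dagger\|^2\le\|(A^\dagger)^{-1}+A^{-1}\|\le2/t .$$
Lemma 2.5 gives $\|V-V_0\|\le\sqrt{2t}$. Thus $\|A^{-1}A_0\|\le1+1+2=4$. The ratio of the two kernels is $|\det(A^{-1}A_0)|^{2D}$, so (4) follows.

For any vector $|\phi\rangle$, the function $f(W)=\langle\phi|\big(|W\rangle\!\rangle^{\otimes n}\big)$ is a homogeneous polynomial of degree $n$. By Lemma 2.6, Jensen's inequality and (4),
$$a^{2n}|f(V)|^2=|f(aV)|^2\le16^Q\int P_a(V_0,W)|f(W)|^2\,dW .$$
Since $a^{-2n}\le e^{4nt}$, this is the claimed inequality for the dilations. Tracing out the ancillas completes the proof. ∎

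## 5 Packing nets of quantum channels

Let $\mathrm{Pack}(t)$ be the largest size of a subset of $\mathbf{QChan}^r_{d_1,d_2}$ whose pairwise defects exceed $t$. Every channel is within defect $t$ of some member of such a largest set.

**Theorem 5.1.** *For $0<t\le1$ and $r\ne d$, we have $\mathrm{Pack}(t)=e^{\pm O(Q)}t^{-\kappa}$. For $r=d$, the same holds with an extra factor $\ln^{2d}(e/t)$ in the upper bound. For $r=d$ and fixed dimensions, $\mathrm{Pack}(t)=\Theta(t^{-\kappa}\ln^\gamma(1/t))$ as $t\to0$.*

The proof occupies the rest of this section.

### 5.1 Counting orbits

For independent Haar random $V,W\in\mathbf{ISO}_{d,D}$ and $U\in\mathbb U_r$, define
$$v(t)=\mathbb P[\xi(V,W)\le t],\qquad R(t)=\mathbb P[\xi(V,UV)\le t].$$
By invariance, $v(t)$ is the measure of every ball of defect $t$.

**Lemma 5.2.** *For $0<t\le1$, we have $\mathrm{Pack}(t)=e^{\pm O(Q)}\,t^{-Q}R(t)$.*

*Proof.* We first estimate $v$. Let $0<s<1$ and $a=1-s$. If $\xi(V,W)\le s$, then $\|I-aW^\dagger V\|\le2s$, so $P_a(V,W)\ge(4s)^{-Q}$. Hence $v(s)\le(4s)^Q$, which is also trivially true for $s\ge1$.

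For the other direction, take a $\sqrt s$-net of rank-$d$ projectors and an $s$-net of $\mathbb U_d$. Fix an isometry $V_1$ onto the range of each projector in the net. Given $V$, choose $V_1$ with $\|VV^\dagger-V_1V_1^\dagger\|\le\sqrt s$. Then $X=V_1^\dagger V$ satisfies $0\le I-X^\dagger X\le sI$. So $X$ is within $s$ of a unitary, and within $2s$ of a net point $u$. This gives $\xi(V_1u,V)\le2s$. By Fact 2.3 there are at most $(C^2/s)^Q$ matrices $V_1u$, so $v(2s)\ge(s/C^2)^Q$.

It remains to show that
$$R(t)/v(4t)\le\mathrm{Pack}(t)\le R(t)/v(t/4).$$
Let $\{V_j\}$ be dilations of the members of a largest packing, and let $q(W)=\mathbb P_U[\xi(W,UW)\le t]$. We claim that, for every $W$,
$$\sum_j\mathbb P_U[\xi(W,UV_j)\le t/4]\ \le\ q(W)\ \le\ \sum_j\mathbb P_U[\xi(W,UV_j)\le4t].\tag{5}$$
The summands do not depend on the choice of dilations. On the left, at most one summand is nonzero, by the triangle inequality. For that $j$ we may assume $\xi(W,V_j)\le t/4$. Then $\xi(W,UV_j)\le t/4$ implies $\xi(W,UW)\le t$. On the right, we may assume $\xi(W,V_j)\le t$ for some $j$. Then $\xi(W,UW)\le t$ implies $\xi(W,UV_j)\le4t$. This proves (5), and averaging over $W$ finishes the proof. ∎

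Put $\beta=Q-\kappa=(r^2+\min\{r,d\}^2)/2$. By Lemma 5.2, we must compare $R(t)$ with $t^\beta$.

### 5.2 Lower bound on $R(t)$

We show that $R(t)\ge e^{-O(Q)}t^\beta$. Fact 2.3 gives $\mathbb P[\|U-I\|\le s]\ge(s/C)^{r^2}$. Taking $s=t$ settles the case $r\le d$.

Now let $r>d$. Fix $V$, and let $s=\sqrt t/2$. For $\|U-I\|\le s$, write $V^\dagger(I-U)V=A_U+\mathrm iB_U$ with $A_U,B_U$ Hermitian. Then $\|A_U\|\le s^2/2$ and $\|B_U\|\le s$.

Partition the Hermitian $d\times d$ matrices of norm at most $s$ into at most $(3/s)^{d^2}$ cells of diameter at most $2s^2$. Some cell has a preimage $\mathcal S$ under $U\mapsto B_U$ of measure at least $(s/C)^{r^2}(s/3)^{d^2}$. For $U_0,U\in\mathcal S$, identity (1) applied to $U_0V,V,UV$ gives
$$\xi(V,U_0^\dagger UV)\le\|A_{U_0}+A_U\|+\|B_U-B_{U_0}\|+s^2\le4s^2=t .$$
The set $U_0^\dagger\mathcal S$ has the same measure as $\mathcal S$, which proves the bound.

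### 5.3 Upper bound on $R(t)$

**Step 1: a Gaussian integral.** Write $U=e^{\mathrm iH}$, where $H$ has eigenvalues $\varphi_1,\dots,\varphi_r\in[-\pi,\pi]$. Suppose $\xi(V,UV)\le t$. Then both $V^\dagger(I-\cos H)V$ and $V^\dagger(\sin H)V$ have norm at most $t$. On $[-\pi,\pi]$ we have $\varphi^2\le5(1-\cos\varphi)$ and $|\varphi-\sin\varphi|\le\varphi^2$. Hence
$$\|V^\dagger H^2V\|\le5t,\qquad\|V^\dagger HV\|\le6t .$$

Let $G$ be a $D\times d$ matrix of independent standard complex Gaussians. We can write $G=V|G|$, where $V$ is Haar random and independent of $|G|$. On the above event,
$$\mathrm{tr}(G^\dagger H^2G)\le5t\,\mathrm{tr}|G|^2,\qquad\|G^\dagger HG\|_F^2\le36t^2\,\mathrm{tr}|G|^4 .$$
We have $\mathbb E\,\mathrm{tr}|G|^2=Q$ and $\mathbb E\,\mathrm{tr}|G|^4=Q(d+D)\le2DQ$. Jensen's inequality over $|G|$ therefore gives
$$R(t)\le e^{41Q}\;\mathbb E_{H,G}\exp\!\left(-\frac{\mathrm{tr}(G^\dagger H^2G)}t-\frac{\|G^\dagger HG\|_F^2}{2Dt^2}\right).\tag{6}$$

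**Step 2: eigenvalues.** Let $\Theta$ be a random Hermitian $d\times d$ matrix with density proportional to $e^{-D\,\mathrm{tr}\,\Theta^2/2}$, and let $\theta_1,\dots,\theta_d$ be its eigenvalues. For Hermitian $Y$ we have $e^{-\|Y\|_F^2/(2Dt^2)}=\mathbb E\,e^{\mathrm i\,\mathrm{tr}(\Theta Y)/t}$. In the eigenbases of $H$ and $\Theta$, the expectation over $G$ factorizes. For fixed $H$, the expectation in (6) thus equals
$$\mathbb E_\Theta\prod_{i=1}^r\prod_{j=1}^d\left(1+\frac{\varphi_i^2}t-\frac{\mathrm i\varphi_i\theta_j}t\right)^{-d_2}.\tag{7}$$

Let $\Delta$ denote the Vandermonde product. By Weyl's formula, the density of $\varphi$ is at most $\Delta(\varphi)^2$. The density of $\theta$ is
$$\frac{D^{d^2/2}}{(2\pi)^{d/2}\prod_{j\le d}j!}\,\Delta(\theta)^2e^{-D\sum_j\theta_j^2/2}\ \le\ e^{O(Q)}\Delta(\theta)^2\prod_j\max\{1,|\theta_j|\}^{-3d}.$$
Here we used $\prod_{j\le d}j!\ge(d/C)^{d^2/2}$, $(D/d)^{d^2}\le e^Q$ and $D\ge d$.

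Put $L=\frac12\ln(1/t)$. Substitute $|\varphi_i|=\pi\sqrt t\,e^{x_i}$ and $|\theta_j|=\sqrt t\,e^{y_j}$, so that $x_i\le L$. Bound each difference in $\Delta$ by twice the larger modulus. Each bracket in (7) has modulus at least $\max\{1,e^{2x_i},e^{x_i+y_j}\}$. We obtain
$$R(t)\le e^{O(Q)}\,t^{(r^2+d^2)/2}\int_{x_i\le L}e^{F(x,y)}\,dx\,dy,\tag{8}$$
where
$$F=\sum_{i,i'}\max\{x_i,x_{i'}\}+\sum_{j,j'}\max\{y_j,y_{j'}\}-d_2\sum_{i,j}\max\{0,2x_i,x_i+y_j\}-3d\sum_j(y_j-L)_+ .$$
The first two sums run over ordered pairs. Their diagonal terms come from the Jacobian.

**Step 3: levels.** For $u>0$, define
$$s=\#\{i:x_i>u\},\quad w=\#\{i:x_i<-u\},\quad z=r-s-w,$$
$$l=\#\{j:y_j>u\},\quad k=\#\{j:y_j<-u\}.$$
We use the identities $x=\int_0^\infty(\mathbf 1_{x>u}-\mathbf 1_{x<-u})\,du$ and $\max\{0,2x,x+y\}=x+\max\{|x|,y\}$. They give
$$F=\int_0^\infty\big(f-3dl\,\mathbf 1_{u>L}\big)\,du,\qquad f=s(2r-s)-w^2+l(2d-l)-k^2-d_2(2sd+zl).$$
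Call the level $u$ *empty* if $s=w=l=k=0$, and *full* if $w=r$ and $l=d$. Recall that $h=(d^2-r^2)_+$.

**Lemma 5.3.** *We always have $f\le h$. Equality can hold only at empty levels if $r>d$, and only at full levels if $r<d$. If $r=d$ and $d_2\ge3$, it can hold only at empty or full levels.*

The proof is in Section 7.1. Write $F=hL-J$, where
$$J=\int_0^\infty g(u)\,du,\qquad g(u)=\begin{cases}h-f,&u\le L,\\ 3dl-f,&u>L.\end{cases}$$
For $u>L$ we have $s=0$, so $g\ge w^2+k^2+l$. Thus $g$ is always a nonnegative integer, and $g\ge1$ at every nonempty level $u>L$. Since $(r^2+d^2-h)/2=\beta$, inequality (8) becomes
$$R(t)\le e^{O(Q)}\,t^\beta\int_{x_i\le L}e^{-J}\,dx\,dy.\tag{9}$$

**Step 4: integration.** Let $c=(-x,y)\in\mathbb R^{r+d}$, $\nu=\|c\|_\infty$ and $\mu=(\min_ic_i)_+$. A level $u$ is full exactly when $u<\mu$, and empty exactly when $u\ge\nu$. Let $\mathbf e$ be the all-ones vector. Lemma 5.3 gives the following bounds.

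- If $r>d$, then $J\ge\|c\|_\infty$.
- If $r<d$, then $J\ge(L-\mu)_++(\nu-L)_+\ge\frac12\|c-L\mathbf e\|_\infty$. To check the last step, consider $c_i\ge L$, $0\le c_i<L$ and $c_i<0$ in turn.
- If $r=d$, then $J\ge(\nu-L)_+\ge\|c\|_\infty/(1+L)-1$.
- If $r=d$ and $d_2\ge3$, then $J\ge\nu-u_0\ge\|c-u_0\mathbf e\|_\infty$, where $u_0=\min\{\mu,L\}$. Hence $e^{-J}\le e\sum_{j=0}^{\lfloor L\rfloor}e^{-\|c-j\mathbf e\|_\infty}$.

For $b>0$ we have $\int e^{-\|c\|_\infty/b}\,dc=(2b)^{r+d}(r+d)!$, and $(r+d)!\le e^{4Q}$. So the integral in (9) is at most $e^{O(Q)}$ for $r\ne d$, and at most $e^{O(Q)}(1+L)^{2d}$ for $r=d$. This proves the first two claims of Theorem 5.1. The last case also gives
$$R(t)\le e^{O(Q)}\,t^{d^2}(1+L)\qquad\text{if }r=d\text{ and }d_2\ge3.\tag{10}$$

### 5.4 The critical case $r=d$

In this subsection, constants may depend on $d$ and $d_2$, and $t\to0$. We must prove that $R(t)=\Theta(t^{d^2}\ln^\gamma(1/t))$. If $d=1$, then $R(t)=\mathbb P[|1-U|\le t]=\Theta(t)$. So assume $d\ge2$.

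#### 5.4.1 Lower bounds

View a $D\times d$ matrix $G$ as a list of $d\times d$ blocks $A_1,\dots,A_{d_2}$, one for each basis vector of the output. On Hermitian $d\times d$ matrices, consider the real linear map
$$\mathcal L_G(H)=G^\dagger(H\otimes I_{d_2})G=\sum_bA_b^\dagger HA_b .$$
Let $\sigma_1(G),\dots,\sigma_{d^2}(G)$ be its singular values. For an isometry, $\mathcal L_V$ is the map in Choi's criterion for extreme channels [Cho75]. The logarithms come from channels at which it is nearly singular.

If $\|H\|\le\sqrt t$ and $\|\mathcal L_V(H)\|\le t/2$, then $\xi(V,e^{\mathrm iH}V)\le t$. The set of such $H$ has volume of order $\prod_i\min\{\sqrt t,\,t/\sigma_i(V)\}$. Near the identity, Haar measure is comparable to Lebesgue measure in $H$.

Now write a Gaussian matrix as $G=V|G|$. On any compact set $\mathcal K$ of matrices of rank $d$, the singular values of $\mathcal L_G$ and $\mathcal L_V$ are comparable. Therefore
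$$R(t)\ge\Omega(t^{d^2})\int_{\mathcal K}\frac{dG}{\prod_i\big(\sigma_i(G)+\sqrt t\,\big)}.\tag{11}$$

**Case $d_2\ge3$.** Let $\mathsf X,\mathsf Y,\mathsf Z$ be the Pauli matrices. For real $\eta$, take
$$A_1=\mathsf X\oplus I_{d-2},\qquad A_2=\eta\mathsf Y\oplus0,\qquad A_3=\eta\mathsf Z\oplus0,$$
and let the other blocks vanish. On the upper left $2\times2$ corner, $\mathcal L_G$ has eigenvalues $1+2\eta^2$, $1-2\eta^2$, $-1$ and $-1$. On the remaining entries it is invertible and independent of $\eta$.

So at $\eta=1/\sqrt2$ the real polynomial $\det\mathcal L_G$ vanishes with nonzero gradient. We can use it as a coordinate on a small neighborhood $\mathcal K$ of this point. There, $\prod_i(\sigma_i+\sqrt t)\le|\det\mathcal L_G|+O(\sqrt t)$. Hence the integral in (11) is $\Omega(\ln(1/t))$, which matches (10).

**Case $d_2=2$.** Use the coordinates $A=A_1$ and $T=A_2A_1^{-1}$, so that $\mathcal L_G(H)=A^\dagger(H+T^\dagger HT)A$. Let $A$ be near $I$. Let $T$ be near the diagonal matrix with entries $\lambda_{2j-1}=j$ and $\lambda_{2j}=-1/j$ for $j\le d/2$, and with $\lambda_d=0$ if $d$ is odd.

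These entries are distinct. So on a small neighborhood $\mathcal K$ we have $T=S\,\mathrm{diag}(\lambda)\,S^{-1}$ with $S$ near $I$, and the eigenvalues $\lambda_j$ are part of a smooth coordinate system. In terms of $S^\dagger HS$, the map $H\mapsto H+T^\dagger HT$ multiplies entry $(i,j)$ by $1+\overline{\lambda_i}\lambda_j$. Thus the singular values of $\mathcal L_G$ are comparable to the $d^2$ bounded numbers $|1+\overline{\lambda_i}\lambda_j|$. The integrand in (11) is therefore at least a constant times
$$\prod_{j\le d/2}\big(|1+\overline{\lambda_{2j-1}}\lambda_{2j}|+\sqrt t\,\big)^{-2}.$$
Integrating over each complex variable $\lambda_{2j}$ gives a factor $\Omega(\ln(1/t))$. So $R(t)=\Omega(t^{d^2}\ln^{\lfloor d/2\rfloor}(1/t))$.

#### 5.4.2 Upper bound for $d_2=2$

Taking absolute values in (7) loses logarithms here, so we keep the phases. Drop the first term in the exponent of (6). This removes $\varphi_i^2/t$ from (7), and the resulting expectation is nonnegative for every $H$. We may therefore bound the density of $\varphi$ by a constant times $\Delta(\varphi)^2e^{-D\sum_i\varphi_i^2/2}$ on all of $\mathbb R^d$.

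Substitute $\varphi=\sqrt t\,x$ and $\theta=\sqrt t\,y$. Put $\alpha=Dt$ and
$$K(x,y)=\frac{e^{-\alpha(x^2+y^2)/4}}{1-\mathrm ixy}\qquad(x,y\in\mathbb R).$$
Cauchy's determinant formula $\det[(1-u_iv_j)^{-1}]=\Delta(u)\Delta(v)/\prod_{i,j}(1-u_iv_j)$ gives
$$R(t)\le O(t^{d^2})\left|\int\det[K(x_i,y_j)]^2\,dx\,dy\right|.$$
Regard $K$ as an integral operator on $L^2(\mathbb R)$. Its kernel is symmetric, so expanding both determinants gives
$$\int\det[K(x_i,y_j)]^2\,dx\,dy=d!\sum_{\pi\in\mathfrak S_d}\mathrm{sgn}(\pi)\prod_{\text{cycles }\zeta\text{ of }\pi}\mathrm{tr}\,K^{2|\zeta|}.\tag{12}$$

We need three estimates.

- We have $(1-\mathrm ixy)^{-1}=\int_0^\infty e^{-u}e^{\mathrm iuxy}\,du$, and the kernel $e^{\mathrm iuxy}$ has operator norm $\sqrt{2\pi/u}$. So $\|K\|=O(1)$.
- We have $\int|K(x,y)|^2\,dy\le e^{-\alpha x^2/2}\min\{\pi/|x|,\sqrt{2\pi/\alpha}\}$. So $\|K\|_{\mathrm{HS}}^2=O(\ln(1/t))$.
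- We have $(1-\mathrm ixy)^{-2}=\int_0^\infty ue^{-u}e^{\mathrm iuxy}\,du$. Gaussian integration gives $\mathrm{tr}\,K^2=\int_0^\infty2\pi ue^{-u}(\alpha^2+u^2)^{-1/2}\,du\in[0,2\pi]$.

A fixed point of $\pi$ thus contributes $O(1)$ to (12). A cycle of length $\ell\ge2$ contributes at most $\|K\|^{2\ell-2}\|K\|_{\mathrm{HS}}^2=O(\ln(1/t))$ in modulus. There are at most $\lfloor d/2\rfloor$ such cycles. Hence $R(t)=O(t^{d^2}\ln^{\lfloor d/2\rfloor}(1/t))$, and Theorem 5.1 is proved. ∎

## 6 Query bounds

The lower bounds in Theorem 1.2 use the following lemma, which is proved in Section 7.2.

**Lemma 6.1.** *Let $\mathcal E,\mathcal F\in\mathbf{QChan}^r_{d_1,d_2}$ and $\eta=\mathrm{dist}_1(\mathcal E,\mathcal F)$. Then $\mathrm{dist}_m(\mathcal E,\mathcal F)\ge\frac18\min\{\sqrt m\,\eta,1\}$. If $\tau=1$, then also $\mathrm{dist}_m(\mathcal E,\mathcal F)\ge\frac12\min\{m\eta,1\}$.*

*Proof of Theorem 1.2.* Apply Theorem 3.1 with $\delta=1/3$. Take $t=\varepsilon/m$ if $\tau=1$, and $t=\varepsilon^2/(2m)$ otherwise. Lemma 2.5 gives the upper bounds.

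For the lower bounds, assume $\varepsilon<1/16$. Replace the output by a nearest element of $\mathbf{QChan}^r_{d_1,d_2}$ in $\mathrm{dist}_m$, which at most doubles the error. By Lemma 6.1, a successful run now has diamond norm error at most $32\varepsilon/\sqrt m$. If $\tau=1$, the error is at most $8\varepsilon/m$. Fact 2.2 completes the proof. ∎

*Proof of Theorems 1.3 and 1.4 and Corollary 1.5.* Choose a universal $C_0\ge1$ such that Theorem 3.1 with $\delta=1/3$ uses at most $C_0Q/t$ queries. We claim that
$$\mathrm{Pack}(4C_0Q/n)\ \le\ M(n)\ \le\ \tfrac32\Lambda(n)\ \le\ \tfrac32(16e^4)^Q\,\mathrm{Pack}(Q/n).\tag{13}$$
The first inequality is claimed for $n\ge4C_0Q$, and the others for $n\ge2Q$.

For the first inequality, run Theorem 3.1 with $t=C_0Q/n$. The estimate is within defect $t$ of at most one member of a $4t$-packing. So a successful run identifies the channel.

For the second, suppose $C_{\mathcal E}^{\otimes n}\le\lambda\Gamma$ for all $\mathcal E$, where $\Gamma=\int C_{\mathcal F}^{\otimes n}\,d\mu$. A tester $\{T_{\mathcal E}\}_{\mathcal E\in\mathcal N}$ then succeeds with probability at most
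$$\frac\lambda{|\mathcal N|}\sum_{\mathcal E\in\mathcal N}\mathrm{tr}(T_{\mathcal E}^{\mathrm T}\Gamma)=\frac\lambda{|\mathcal N|}.$$

For the third, let $t=Q/n$. Apply Theorem 4.1 at each member of a largest $t$-packing, and average the resulting measures.

Now insert Theorem 5.1 into (13). In the remaining range $2Q\le n<4C_0Q$, the lower bounds follow from $M(n)\ge1$ and $\kappa\le Q$. ∎

## 7 Deferred lemmas

### 7.1 The quadratic inequality: proof of Lemma 5.3

**Case $r\le d$.** Substituting $w=r-s-z$ gives the identity
$$d^2-r^2-f=(d-l-z)^2+2z(d-r+s)+(d_2-2)zl+2s(d_2d-2r+s)+k^2 .$$
Every term on the right is nonnegative. If all of them vanish, then
$$s=k=0,\qquad l+z=d,\qquad z(d-r)=0,\qquad(d_2-2)zl=0 .$$
For $r<d$ this forces $z=0$, so the level is full. For $r=d$ and $d_2\ge3$ it forces $z=0$ or $l=0$, so the level is full or empty.

**Case $d<r\le d_2d$.** Here $h=0$. Using $d_2zl\ge2l(r-s-w)$, we get
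$$-f\ge s^2-2ls+(w-l)^2+k^2+B,\qquad B=2s(d_2d-r)+2l(r-d).$$
Let $b=\min\{s,l\}$. Since $d_2d-d\ge l$ and $r-d\ge1$, we have $B\ge2bl+2(l-b)$.

If $s>l$, this gives $-f\ge(s-l)^2+l^2>0$. If $s\le l$, it gives
$$-f\ge s^2+(w-l)^2+k^2+2(l-s),$$
which vanishes only at an empty level. ∎

### 7.2 Amplification: proof of Lemma 6.1

We may assume $\eta>0$. An optimal one-query test outputs a bit $b$ whose means $p_0,p_1$ under the two channels differ by $\eta$. Turn $b$ into a random sign with conditional mean $b-(p_0+p_1)/2$. This sign has mean $\pm\mu$ under the two channels, where $\mu=\eta/2$.

Let $S$ be the sum of $m$ independent such signs. Then $\mathbb E\,e^{\mathrm i\omega S}=(\cos\omega\pm\mathrm i\mu\sin\omega)^m$. Choose $\omega\in(0,\pi/4]$ with $\tan\omega=\min\{1/\sqrt m,\,1/(m\mu)\}$. Comparing the two expectations of $\sin(\omega S)$ gives
$$\mathrm{dist}_m\ge\cos^m\omega\cdot\sin\big(m\arctan(\mu\tan\omega)\big)\ge e^{-1/2}\cdot\tfrac12\min\{\sqrt m\,\mu,1\}.$$
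Here we used $\arctan x\ge\pi x/4$ and $\sin x\ge2x/\pi$ on $[0,1]$. This proves the first claim.

Now let $\tau=1$. The dilations are unitary, so the adjoint maps $\mathcal E^*$ and $\mathcal F^*$ are unital $*$-homomorphisms. An optimal one-query measurement is given by a Hermitian unitary $B$ on the output and a reference system. Hence
$$A=(\mathcal E^*\otimes\mathrm{id})(B)\quad\text{and}\quad A'=(\mathcal F^*\otimes\mathrm{id})(B)$$
are Hermitian unitaries with $\|A-A'\|=2\eta$. So $A'A$ has an eigenvalue $e^{\pm2\mathrm i\omega}$ with $\omega\in(0,\pi/2]$ and $\sin\omega=\eta$.

For $k\le m$, make $k$ parallel queries and measure $B^{\otimes k}$. With the best input state, this gives
$$\mathrm{dist}_m\ge\tfrac12\|A^{\otimes k}-A'^{\otimes k}\|=\tfrac12\|(A'A)^{\otimes k}-I\|\ge|\sin k\omega| .$$
Take $k=\min\{m,\lfloor\pi/(2\omega)\rfloor\}$. Then $\min\{m\eta,\pi/4\}\le k\omega\le\pi/2$, and the second claim follows. ∎
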